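# Distributed Primal-Dual Methods in Arbitrary Norms: Martingale Transforms and Communication Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed minimization of an average of convex functions, each $L$-Lipschitz in an arbitrary norm, over a compact convex set known to all agents. Consider $k$-step martingales in this set. Let $U_k$ be the largest expected norm of a signed sum of their increments, and let $V_k$ be the largest expected sum of the norms of the increments. We give a deterministic primal-dual method for networks of diameter $\Delta$, with no limit on message size or local arithmetic. After $T$ rounds with $M$ sub-gradients per agent and round, its error is at most $10L\,(U_k/k+V_{MT}/(MT))$, where $k=\lceil T/\Delta\rceil$. We prove a matching lower bound for randomized algorithms. It holds on large Cartesian powers of the set, which have the same $U_k$ and $V_k$, and on networks with two constant fractions of the agents at distance $\Omega(\Delta)$. As a consequence, a Banach space $E$ has the UMD property if and only if two agents, each using $dT$ sub-gradients per round, can attain the rate $\mathcal O(1/T)$ uniformly over the $d$-dimensional subspaces of $\ell_2(E)$. For subsets of high-dimensional $\ell_p$ and Schatten balls, we determine the worst-case number of rounds on such networks up to a constant factor, for every $p\in[1,\infty]$.

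## I. Introduction

Networks of sensors, vehicles and processors often have to agree on a decision that minimizes a sum of private costs under common restrictions. Exchanging messages is usually slower than local arithmetic, so the number of communication rounds is a basic measure of cost.

In this paper, we consider problems of the form

$$
\min_{x\in\mathcal X} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad
\mathcal X:=\{x\in\mathbb R^d: g_1(x)\le0,\dots,g_m(x)\le 0\}, \tag{1}
$$

where $f_i$ is private to agent $i$ and the convex constraints are known to everyone.

Khuzani and Li [1] enclose $\mathcal X$ in a Euclidean ball and regularize the Lagrange multipliers with a quadratic term. The optimal communication rates found later [3], [4] also rest on Euclidean geometry. This describes many constraint sets poorly. For a box, as in the experiments of [1], and sub-gradients bounded in $\ell_1$, it introduces a factor $\sqrt d$ into the number of rounds.

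We therefore ask which property of $\mathcal X$ governs the communication rate, and which regularizer attains that rate. The relevant property turns out to be how much a martingale in $\mathcal X$ can grow when the signs of its increments are changed.

### A. Contributions

We construct a primal-dual method for every compact convex set and every norm (Theorem 2). Its output is exactly feasible, and it needs no Slater condition. Its error is the sum of a communication term, controlled by $U_k$, and a computation term, controlled by $V_k$. The regularizers are defined by extremal problems, and we do not claim that they can be evaluated efficiently in general.

We prove that both terms are necessary, even for randomized algorithms with unlimited messages (Theorem 4). This determines the minimax error up to a constant on sufficiently large Cartesian powers of any feasible set, over networks such as paths, grids and barbells (Theorem 5). It also characterizes the Banach spaces with unconditional martingale differences (UMD) through the rate $\mathcal O(1/T)$ in their $\ell_2$-sums (Theorem 6).

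For subsets of the unit ball of $\ell_p^d$ and 1-Lipschitz costs, accuracy $\varepsilon$ is reached in

$$
\mathcal O\Big(\min\Big\{\max\Big(p,\frac p{p-1}\Big),\ \log (2d)\Big\}\cdot\frac{\Delta}{\varepsilon}\Big)
$$

rounds, given polynomially many local sub-gradients. Each message consists of two vectors and a scalar. This bound is optimal in the worst case on the networks above, for small $\varepsilon$ and large $d$, and the same is true of Schatten balls (Theorem 7). For boxes and simplices, we give a version with explicit regularizers and convex local problems (Theorem 8).

### B. Related Works

Distributed dual averaging [2] allows non-Euclidean norms and converges at the rate $\widetilde{\mathcal O}(T^{-1/2})$. In the Euclidean norm, $\Theta(1/\varepsilon)$ rounds are sufficient [3], [4] and necessary [3], [5], [6]. Later work covers time-varying networks [7] and affine constraints [8]. To our knowledge, the existing round bounds for general Lipschitz costs on $\ell_p$ balls, $p\neq2$, either lose a power of $d$ or have a larger power of $1/\varepsilon$.

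For a single machine, Srebro, Sridharan and Tewari [9] related mirror descent to martingale type. Our computation term is a version of their result. Foster, Rakhlin and Sridharan [10] build online algorithms from extremal functions of martingale inequalities, and connect UMD to adaptive regret bounds. We use the same technique, which is due to Burkholder [11]. We are not aware of an earlier connection between UMD and communication.

Three other ideas enter the upper bound. Kalton, Konyagin and Veselý [12] showed that a quadratic form is a difference of continuous convex functions exactly when its operator is UMD. Our affine messages are inspired by Fitzpatrick's representation of monotone operators [13]. Our explicit regularizer for the box adapts the one with which Sherman [14] obtained a $\widetilde{\mathcal O}(1/\varepsilon)$ rate for bilinear $\ell_\infty$–$\ell_1$ games.

The lower bound hides a chain of random linear functions by concentration, following [15], [6], [16]. The new step is to build a two-party chain from an arbitrary martingale transform.

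### C. Organization

Section II states the assumptions and defines the martingale constants. Section III presents the algorithm and its convergence rate. Section IV gives the lower bounds, Section V treats examples, and Section VI concludes. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for a norm on $\mathbb R^d$, $\mathbb B_*$ for its dual unit ball, and $q(x,y):=\langle y,x\rangle$. Martingales are defined on finite filtered probability spaces and may have a random initial value. Their increments are $dx_t:=x_t-x_{t-1}$. The letter $C$ denotes absolute constants.

## II. Preliminaries

### A. Assumptions

**Assumption 1 (Feasible set).** The set $\mathcal X$ is non-empty, convex, compact and known to each agent. Its diameter in $\|\cdot\|$ is $D$.

**Assumption 2 (Lipschitz functions).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz in $\|\cdot\|$.

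**Assumption 3 (Network).** The $n\ge2$ agents form a fixed, known, connected, undirected graph of diameter $\Delta$.

An algorithm runs for $T$ rounds. In each round, agent $i$ makes at most $M$ adaptive oracle calls and then sends messages to its neighbors. A call returns the value and a sub-gradient of $f_i$ at any chosen point of $\mathbb R^d$. Message size and local arithmetic are unrestricted, and shared randomness is allowed. At the end, agent $i$ outputs a point $\widehat x_i\in\mathcal X$.

Let $x_*$ denote a solution of (1). The minimax error is

$$
\mathcal E(\mathcal X;T,M):=\inf_{\text{algorithms}}\ \sup_{f_1,\dots,f_n}\ \max_i\ \mathbb E\big[f(\widehat x_i)-f(x_*)\big],
$$

where the supremum includes the rule by which the oracle selects sub-gradients.

### B. Two martingale constants

Taking suprema over martingales $(x_t)_{t=0}^k$ in $\mathcal X$ and over signs $\sigma\in\{\pm1\}^k$, define

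$$
U_k(\mathcal X):=\sup\ \mathbb E\Big\|\sum_{t=1}^k\sigma_t\,dx_t\Big\|,
\qquad
V_k(\mathcal X):=\sup\ \mathbb E\sum_{t=1}^k\|dx_t\|. \tag{2}
$$

Both sequences are non-decreasing, and

$$
D/2\le U_k\le V_k\le D\sqrt{dk}. \tag{3}
$$

For the first inequality, jump from the midpoint of a diameter to one of its ends. The last follows from John's theorem and the orthogonality of the increments in a Euclidean norm.

We give the power $\mathcal X^N$ the norm $\frac1N\sum_{j=1}^N\|x^j\|$. Each block of a martingale in $\mathcal X^N$ is a martingale in $\mathcal X$, and all blocks may be equal. Hence

$$
U_k(\mathcal X^N)=U_k(\mathcal X),\qquad V_k(\mathcal X^N)=V_k(\mathcal X). \tag{4}
$$

## III. Distributed Primal-Dual Algorithm

We divide the costs by $L$, so that all sub-gradients lie in $\mathbb B_*$.

Fix a rooted spanning tree. For an edge $e$, let $n_e$ be the number of agents below it. Then $\bar h:=\frac1n\sum_e n_e$ is the average depth. Put $s_{ie}=+1$ if $i$ is the lower endpoint of $e$, and $s_{ie}=-1$ if it is the upper one. Each edge carries a multiplier $y_e\in\mathbb B_*$, and we set

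$$
u_i(y):=\sum_{e\ni i}s_{ie}\,n_e\,y_e,\qquad\text{so that}\qquad \sum_i u_i(y)=0 .
$$

The algorithm runs for $2P$ rounds. Agents of odd depth act in odd rounds, and the others act in even rounds. Each agent thus makes $Q:=PM$ calls.

The two endpoints of an edge $e$ make $2Q$ calls in alternating blocks of length $M$. Let $\sigma^e_\tau:=s_{ie}$, where $i$ makes the $\tau$-th of these calls. For $0\le\tau\le 2Q$ and $z\in\mathcal X\times\mathbb B_*$, define the edge regularizer

$$
\Phi^e_\tau(z):=MU_{2P}+\inf\ \sum_{s=\tau+1}^{2Q}\sigma^e_s\,\mathbb E\,q(z_s), \tag{5}
$$

where the infimum is over martingales $(z_s)$ in $\mathcal X\times\mathbb B_*$ with mean $z$. For $0\le t\le Q$ and $x\in\mathcal X$, define the node regularizer

$$
W_t(x):=V_Q-\sup\ \mathbb E\sum_{s=1}^{Q-t}\|dx_s\|, \tag{6}
$$

where the supremum is over martingales in $\mathcal X$ with mean $x$.

Agent $i$ stores an affine function $S_i(x)$. The endpoints of $e$ pass an affine function $S_e(x,y_e)$ back and forth, so each message consists of two vectors and a scalar. A call by agent $i$ at the point $a$, with answer $g$, produces the affine function

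$$
\ell^i_{a,g}(x,y):=\langle g,x-a\rangle+\langle u_i(y),a\rangle .
$$

Inequalities between functions are meant for all $x\in\mathcal X$ and all $y_e\in\mathbb B_*$.

> **Algorithm 1: Martingale-Regularized Primal-Dual Method**
>
> **Initialize** all $S_i=0$ and $S_e=0$.
>
> **For** $r=1,\dots,2P$, at each agent $i$ that acts in round $r$:
>
> 1. *Merge.* Set $S:=S_i+\sum_{e\ni i}S_e$.
> 2. *Query.* For $j=1,\dots,M$, put $t=(\lceil r/2\rceil-1)M+j$ and $\tau=(r-1)M+j$. Choose $a\in\mathcal X$ such that
> $$W_t(x)+\sum_{e\ni i}n_e\Phi^e_\tau(x,y_e)+S+\ell^i_{a,g}\ \ge 0\quad\text{for every }g\in\mathbb B_*. \tag{7}$$
> Obtain $g\in\partial f_i(a)$ and replace $S$ by $S+\ell^i_{a,g}$.
> 3. *Split.* Write $S=S_i+\sum_{e\ni i}S_e$ with new affine functions such that, for the last values of $t$ and $\tau$,
> $$W_t+S_i\ge0,\qquad n_e\Phi^e_\tau+S_e\ge0 . \tag{8}$$
> 4. Send each $S_e$ across the edge $e$.
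>
> **Output** the average $\widehat x$ of the root's query points, and broadcast it.

### A. Comparison with Related Primal-Dual Methods

In [1], the multipliers belong to the inequality constraints and have their own quadratic regularizer. Here they belong to the agreement between neighbors, and (5) regularizes them jointly with the primal variable.

The joint dependence matters. The usual analysis with separate regularizers requires each of them to be strongly convex. A function that is 1-strongly convex in $\ell_\infty$ varies by $\Omega(d)$ over the unit box, whereas the box has $U_k=\mathcal O(\log (2d))$.

### B. Convergence Rate

We first show that a suitable choice of multipliers measures the error at the root.

**Lemma 1.** *Let Assumptions 1–3 hold with $L=1$. Let $a_{i,1},\dots,a_{i,Q}\in\mathcal X$ for each agent $i$, and let $\widehat x$ be the average of the root's points. There are multipliers $y_e\in\mathbb B_*$ such that*

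$$
\sum_{i=1}^n\sum_{t=1}^Q\big[f_i(x_*)-f_i(a_{i,t})+\langle u_i(y),a_{i,t}\rangle\big]\le -nQ\,\big(f(\widehat x)-f(x_*)\big).
$$

*Proof.* See Appendix A-A.

**Theorem 2 (Convergence rate).** *Under Assumptions 1–3, the choices required in Steps 2 and 3 of Algorithm 1 always exist. The output is feasible and satisfies*

$$
f(\widehat x)-f(x_*)\le L\Big(\bar h\,\frac{U_{2P}}{P}+\frac{V_{PM}}{PM}\Big). \tag{9}
$$

*Proof.* See Appendix A-B.

A breadth-first tree has $\bar h\le\Delta$. When $U_k$ grows with $k$, it is better to simulate a star by relaying all messages to one agent. This uses longer messages.

**Corollary 3.** *Under Assumptions 1–3, with $k=\lceil T/\Delta\rceil$, a deterministic algorithm achieves*

$$
\mathcal E(\mathcal X;T,M)\le 10L\Big(\frac{U_k}{k}+\frac{V_{MT}}{MT}\Big).
$$

*Proof.* See Appendix A-B.

## IV. Lower Bounds and the Minimax Rate

Both terms of Corollary 3 are unavoidable on large powers of $\mathcal X$.

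**Theorem 4 (Lower bounds).** *Let Assumptions 1–3 hold. Let $A$ and $B$ be disjoint non-empty sets of agents, of equal size and at graph distance $\delta$. Put $k=\lceil T/\delta\rceil$.*

*(i) If $N\ge Ck^4\log(2nMT)$, then*
$$\mathcal E(\mathcal X^N;T,M)\ge \frac{|A|}{n}\cdot\frac{L\,U_k(\mathcal X)}{24\,k}.$$

*(ii) If $N\ge C(MT)^4\log(2nMT)$, then*
$$\mathcal E(\mathcal X^N;T,M)\ge \frac{L\,V_{MT}(\mathcal X)}{32\,MT}.$$

*Proof.* See Appendix A-C.

In part (i), the dimension depends only logarithmically on $M$, so the bound survives a very large amount of local work. Some enlargement of $\mathcal X$ is necessary: on an interval, bisection converges geometrically, while $U_k/k\ge D/(2k)$.

The theorem also limits what constraint violation can buy. An infeasible output $\tilde x$ can be replaced by a nearest feasible point. Both bounds therefore apply to the expectation of $f(\tilde x)-f(x_*)+L\operatorname{dist}(\tilde x,\mathcal X^N)$.

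Call a network *$\theta$-separated* if it contains two sets of at least $\theta n$ agents each, at distance at least $\theta\Delta$, where $\theta>0$. Paths, cycles, planar grids and two-clique barbells are $\theta$-separated for an absolute constant $\theta$.

**Theorem 5 (Minimax rate).** *Let Assumptions 1–3 hold on a $\theta$-separated network. Let $k=\lceil T/\Delta\rceil$ and $N\ge C(MT)^4\log(2nMT)$. Then*

$$
\frac{\theta^2}{96}\,L\Big(\frac{U_k}{k}+\frac{V_{MT}}{MT}\Big)\ \le\ \mathcal E(\mathcal X^N;T,M)\ \le\ 10L\Big(\frac{U_k}{k}+\frac{V_{MT}}{MT}\Big).
$$

*Proof.* See Appendix A-D.

A real Banach space $E$ is *UMD* if there is a finite $\beta$ such that

$$
\mathbb E\Big\|\sum_t\sigma_t\,dx_t\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_t dx_t\Big\|^2
$$

for all martingales in $E$ and all signs. Let $\ell_2(E)$ be the space of square-summable sequences in $E$.

**Theorem 6 (Characterization of the $1/T$ rate).** *Consider two agents joined by an edge. For a real Banach space $E$, the following are equivalent.*

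*(a) $E$ is UMD.*

*(b) There is a finite $K$ such that $\mathcal E(\mathcal X;T,dT)\le KL/T$ for all $d,T\ge1$, every $d$-dimensional subspace of $\ell_2(E)$, and every non-empty compact convex subset $\mathcal X$ of its unit ball.*

*Proof.* See Appendix A-D.

There are uniformly convex spaces that are not UMD [17]. Uniform convexity, which suffices for a dimension-free rate of mirror descent, therefore does not guarantee the Euclidean communication rate.

## V. Examples and Explicit Regularizers

### A. Norm Balls

For $p\in[1,\infty]$, put

$$
p^*:=\max\Big\{p,\frac p{p-1}\Big\},\qquad \kappa:=\min\{p^*,\log_2(4d)\}.
$$

**Theorem 7.** *Let Assumptions 1–3 hold, with the $\ell_p$ norm on $\mathbb R^d$ or the Schatten $p$-norm on $d\times d$ matrices.*

*(i) If $\mathcal X$ lies in a ball of radius $R$, then $U_k\le C\kappa R$ for all $k$. If also $M\ge d^2T$, then messages of two vectors and a scalar suffice for error at most $CLR\min\{1,\kappa\Delta/T\}$.*

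*(ii) Suppose that the network is $\theta$-separated and $d\ge CT^8\log^2(2nMT)$. Then some $\mathcal X$ in the ball of radius $R$ satisfies*
$$\mathcal E(\mathcal X;T,M)\ge C^{-1}\theta^2LR\min\{1,\kappa\Delta/T\}.$$

*Proof.* See Appendix A-E.

Passing to the Euclidean norm costs a factor $d^{|1/2-1/p|}$, and Theorem 7 replaces this factor by $\kappa$. For boxes, simplices, and nuclear and spectral norm balls, $\sqrt d$ becomes $\log d$. The logarithm cannot be removed in the worst case over subsets of the corresponding norm ball.

*Remark 1 (Transport distances).* Let $\mathcal X$ consist of the probability measures on a finite set $Z\subset[0,1)^s$. Let $\mu^{(j)}$ list the masses that $\mu$ gives to the $2^{js}$ dyadic cubes of side $2^{-j}$, and put

$$
\|\mu\|:=\sum_{j\ge0}2^{-j}\|\mu^{(j)}\|_1 .
$$

Telescoping a Lipschitz function along the centers of these cubes shows that this norm dominates the 1-Wasserstein distance with ground metric $\ell_\infty$. Applying Theorem 7(i) at each level gives $U_k\le C\sum_j2^{-j}(2+js)=\mathcal O(s)$. With sufficiently large $M$, a 1-Wasserstein barycenter on $Z$ can thus be found to objective accuracy $\varepsilon$ in $\mathcal O(s\Delta/\varepsilon)$ rounds, whatever the size of $Z$.

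### B. A Method with Explicit Regularizers

Suppose that $\Phi^+,\Phi^-:\mathcal X\times\mathbb B_*\to[0,\rho]$ are convex and

$$
\Phi^+-\Phi^-=q. \tag{10}
$$

Such a pair can replace (5). If the agents can solve convex-concave problems involving their own costs, then (6) is not needed either.

> **Algorithm 2: Primal-Dual Method with a Fixed Pair of Regularizers**
>
> Use the normalization and schedule of Algorithm 1, and initialize all $S_e=0$. An acting agent $i$ forms $S:=\sum_{e\ni i}S_e$ and proceeds as follows.
>
> 1. Choose $a\in\mathcal X$ to maximize
> $$\inf_{x,y}\Big[\sum_{e\ni i}n_e\Phi^{-s_{ie}}(x,y_e)+S(x,y)+f_i(x)-f_i(a)+\langle u_i(y),a\rangle\Big]. \tag{11}$$
> 2. Write $S+\langle u_i(y),a\rangle=S_0(x)+\sum_{e\ni i}S_e(x,y_e)$ with new affine functions such that
> $$f_i-f_i(a)+S_0\ge0,\qquad n_e\Phi^{-s_{ie}}+S_e\ge0 .$$
> 3. Discard $S_0$ and send each $S_e$ across $e$.
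>
> **Output** the average $\widehat x$ of the root's $P$ points.

**Theorem 8.** *Under Assumptions 1–3 and (10), Algorithm 2 is well defined. With exact local solutions, after $2P$ rounds*
$$f(\widehat x)-f(x_*)\le L\bar h\rho/P .$$
*For the $\ell_\infty$ or $\ell_1$ norm and any $\mathcal X$ in its unit ball, there is an explicit pair with $\rho=2+4\log(2d)$.*

*Proof.* See Appendix A-F.

For the $\ell_\infty$ norm, the pair is

$$
\Phi^\pm(x,y)=\min_{\alpha,\alpha'}\sum_{j=1}^d\Big[(\alpha_j+\alpha'_j)x_j^2+4\alpha_j\log\alpha_j+4\alpha'_j\log\alpha'_j\Big]+4\log(2d)+\frac{1\pm\langle y,x\rangle}{2}. \tag{12}
$$

The minimum is over probability vectors $(\alpha,\alpha')\in\mathbb R^{2d}$ with $\alpha-\alpha'=y$. For the $\ell_1$ norm, exchange $x$ and $y$.

## VI. Conclusion and Discussion

We have bounded the error of distributed optimization over a shared constraint set by two martingale constants of that set. Signed sums of increments account for communication, and sums of their norms account for sub-gradient evaluations. The bound is tight on large Cartesian powers and separated networks, and it ties the rate $1/T$ to the UMD property.

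Three questions remain open. Our local steps are more expensive than the closed-form steps of [1], and it would be useful to find cheap versions. When $U_k$ grows with $k$, our optimal dependence on $\Delta$ uses long messages, and we do not know whether short ones suffice. Finally, our bounds need not match on networks that are not separated, such as expanders.

## Appendix A: Proofs of Main Results

We take $L=1$ throughout. For martingales $(x_t)$ and $(y_t)$ on the same filtration and $1\le t\le k$, conditioning gives

$$
\mathbb E\,q(x_t,y_t)-\mathbb E\,q(x_{t-1},y_{t-1})=\mathbb E\langle y_k,dx_t\rangle=\mathbb E\langle dy_t,x_k\rangle. \tag{13}
$$

### A. Proof of Lemma 1

Choose $w_j\in\partial f_j(\widehat x)$ for each agent. Let $y_e$ be the average of $w_j$ over the agents below $e$. Then $y_e\in\mathbb B_*$, and $u_i(y)=w_i$ for every $i$ other than the root. For every agent,

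$$
\frac1Q\sum_t\big[-f_i(a_{i,t})+\langle u_i(y),a_{i,t}\rangle\big]\le -f_i(\widehat x)+\langle u_i(y),\widehat x\rangle .
$$

At the root this is Jensen's inequality, and elsewhere it is the sub-gradient inequality. Sum over $i$ and use $\sum_iu_i(y)=0$. ∎

### B. Proofs of Theorem 2 and Corollary 3

We need the following properties of the regularizers.

**Lemma 9.** *The functions $\Phi^e_\tau$ and $W_t$ are bounded and convex. Moreover:*

*(a) $\Phi^e_{\tau-1}\le\Phi^e_\tau+\sigma^e_\tau q$.*

*(b) $W_{t-1}(\bar x)\le\mathbb E\,W_t(x)-\mathbb E\|x-\bar x\|$ for every finitely-valued random $x\in\mathcal X$ with mean $\bar x$.*

*(c) $\Phi^e_0\ge0$, $W_0\ge0$, $\Phi^e_{2Q}=MU_{2P}$ and $W_Q=V_Q$.*

*Proof.* Boundedness follows from compactness. Two martingales can be mixed by a coin that is revealed at their initial time. This averages their means and their values in (5) or (6), which proves convexity.

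For (a), take a martingale admissible for $\Phi^e_\tau(z)$ and prepend the constant $z_\tau=z$.

For (b), attach to each value of $x$ a martingale with that mean which nearly attains the supremum defining $W_t$. Form a martingale that starts at $\bar x$, reveals $x$ and the initial value of the attached martingale in its first step, and then follows the attached martingale. By conditional Jensen, its first increment has expected norm at least $\mathbb E\|x-\bar x\|$. This proves (b).

In (c), only $\Phi^e_0\ge0$ needs an argument. Fix a martingale $(z_s)_{s=1}^{2Q}$ and an offset $j\in\{1,\dots,M\}$. Consider the subsampled martingale

$$
(x'_b,y'_b):=z_{bM+j},\qquad 0\le b\le 2P-1 .
$$

The signs $\sigma^e_{bM+j}$ alternate in $b$. By (13), the terms of (5) with this offset sum to

$$
\pm\,\mathbb E\Big\langle y'_{2P-1},\sum_{b\text{ odd}}dx'_b\Big\rangle .
$$

A sum of increments with coefficients in $\{0,1\}$ is the average of two signed sums, so this quantity is at least $-U_{2P}$. Summing over the $M$ offsets completes the proof. ∎

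We now show by induction that (8) holds at every node and edge after every round, where $t$ and $\tau$ count the calls made so far. It holds initially by Lemma 9(c). Each edge has exactly one acting endpoint in a round, so we may treat one acting agent $i$ at a time.

*The query step.* Write $z=(x,(y_e)_{e\ni i})$ and

$$
\Psi(z):=W_{t-1}(x)+\sum_{e\ni i}n_e\Phi^e_{\tau-1}(x,y_e),\qquad
\Psi'(z):=W_t(x)+\sum_{e\ni i}n_e\Phi^e_\tau(x,y_e).
$$

Before the call we have $\Psi+S\ge0$. For $j=1$ this is the sum of the inequalities (8), and for $j>1$ it is (7) from the previous call.

For each pair $(z,g)$, the map $a\mapsto\Psi'(z)+S(z)+\ell^i_{a,g}(z)$ is affine. By Lemma 11 in Appendix B, it suffices to show that every finite mixture of these maps is non-negative at some point of $\mathcal X$.

Let $(z,g)$ be random and finitely-valued, let $\bar z=(\bar x,\bar y)$ be the mean of $z$, and take $a=\bar x$. Since $g\in\mathbb B_*$, Lemma 9(b) gives

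$$
\mathbb E\big[W_t(x)+\langle g,x-\bar x\rangle\big]\ge W_{t-1}(\bar x).
$$

Since $\sigma^e_\tau=s_{ie}$, convexity and Lemma 9(a) give

$$
\mathbb E\big[\Phi^e_\tau(x,y_e)+s_{ie}\langle y_e,\bar x\rangle\big]\ge\Phi^e_{\tau-1}(\bar x,\bar y_e).
$$

Multiply the second inequality by $n_e$, sum over $e\ni i$, and add the first. As $S$ is affine, the mixture at $\bar x$ is at least $\Psi(\bar z)+S(\bar z)\ge0$. Thus a point satisfying (7) exists.

*The split step.* After the last call we have $\Psi'+S\ge0$. Lemma 12 in Appendix B, with $h=W_t$, gives the decomposition (8). This completes the induction.

*The error.* Merging and splitting preserve the sum of all stored affine functions. By (8) and Lemma 9(c), at termination

$$
\sum_{\text{calls}}\ell^i_{a,g}(x,y)=\sum_iS_i(x)+\sum_eS_e(x,y_e)\ge-nV_Q-n\bar h\,MU_{2P}.
$$

Convexity of $f_i$ gives $\ell^i_{a,g}(x_*,y)\le f_i(x_*)-f_i(a)+\langle u_i(y),a\rangle$. Take $y$ from Lemma 1 and divide by $nQ=nPM$ to obtain (9). ∎

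*Proof of Corollary 3.* If $T<4\Delta$, then $k\le4$. By (3), every feasible point has error at most $D\le 8U_k/k$.

Otherwise, put $P=\lfloor T/(4\Delta)\rfloor$ and run Algorithm 1 on a virtual star, with $M\Delta$ calls per action. Each virtual round uses $\Delta$ real rounds for the calls and $\Delta$ for relaying. The last relay distributes $\widehat x$. We have

$$
\bar h\le1,\qquad k/10\le P\le k/2,\qquad MT/8\le PM\Delta\le MT .
$$

The claim follows from (9) and the monotonicity of $U$ and $V$. ∎

### C. Proof of Theorem 4

We may assume that $D>0$ and, after a translation, that $0\in\mathcal X$. Then $|\langle y,x\rangle|\le D$ on $\mathcal X\times\mathbb B_*$.

The first step is to spread a nearly extremal martingale evenly over time.

**Lemma 10.** *Let $k\ge1$. Each of the following holds on some finite filtered probability space.*

*(a) There are a random $\xi\in\mathcal X$, a martingale $(y_r)_{r=0}^{k+1}$ in $\mathbb B_*$, and numbers $\alpha$ and $c\ge U_k/(6k)$ such that $\mathbb E\langle y_r,\xi\rangle$ equals $\alpha$ for even $r$ and $\alpha+c$ for odd $r$.*

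*(b) There are a random $\xi\in\mathcal X$, martingale differences $(\gamma_r)_{r=1}^{k+1}$ in $\mathbb B_*$, and a number $c\ge V_k/(8k)$ such that $\mathbb E\langle\gamma_r,\xi\rangle=-c$ for all $r$.*

*Proof.* (a) Choose a martingale and signs with $u:=\mathbb E\|\sum_t\sigma_tdx_t\|\ge U_k/2$. Move step $t$ to time $2t-1$ if $\sigma_t=1$ and to time $2t$ otherwise, and leave the other times idle. The signed sum becomes $\sum_{j=1}^{2k}(-1)^{j+1}dx_j$.

Let $w\in\mathbb B_*$ be a norming functional of this sum. Put $w_j:=\mathbb E[w\mid\mathcal F_j]$, $\xi:=x_{2k}$ and $c_j:=\mathbb E\langle dw_j,\xi\rangle$. By (13),

$$
\sum_{j=1}^{2k}(-1)^{j+1}c_j=u .
$$

Extend $w_j$ and $\mathcal F_j$ to all integers by keeping them constant before time $0$ and after time $2k$. Draw an independent shift $s$, uniform on $\{-k,\dots,2k-1\}$, and set $y_r:=(-1)^sw_{r+s}$. This is a martingale for the filtration that reveals $s$ and $\mathcal F_{r+s}$ at time $r$.

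For $1\le r\le k+1$, the possible values of $r+s$ include all of $1,\dots,2k$. Therefore

$$
\mathbb E\langle dy_r,\xi\rangle=\frac1{3k}\sum_{j=1}^{2k}(-1)^{j-r}c_j=(-1)^{r+1}\frac u{3k}.
$$

This proves (a) with $c=u/(3k)$.

(b) Choose a martingale with $v:=\mathbb E\sum_j\|dx_j\|\ge V_k/2$, and put $\xi:=x_k$. Let $w_j$ be an $\mathcal F_j$-measurable norming functional of $dx_j$, and set

$$
\gamma'_j:=\tfrac12\big(\mathbb E[w_j\mid\mathcal F_{j-1}]-w_j\big)\in\mathbb B_* .
$$

These are martingale differences, and $\mathbb E\langle\gamma'_j,\xi\rangle=-\frac12\mathbb E\|dx_j\|$. Put $\gamma'_j=0$ outside $1\le j\le k$. With an independent $s$ uniform on $\{-k,\dots,k-1\}$, the sequence $\gamma_r:=\gamma'_{r+s}$ satisfies (b) with $c=v/(4k)$. ∎

We will use a finite random family of instances. It suffices to bound the average error of one agent under a deterministic algorithm, since we can then average over the algorithm's seed. We extend the algorithm arbitrarily to inconsistent oracle answers, keeping its call limits and a feasible output.

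*Queries outside the feasible set.* For a convex function $h$ on $\mathbb R^{dN}$ that is 1-Lipschitz in the averaged norm, let

$$
\tilde h(x):=\min_{v\in\mathcal X^N}\big[h(v)+\|x-v\|\big]. \tag{14}
$$

This function is convex and 1-Lipschitz, and it equals $h$ on $\mathcal X^N$. Our oracle returns its value and its sub-gradient of least Euclidean norm. We call the minimizer of least Euclidean norm in (14) the *anchor* of $x$ for $h$. At any minimizer $v$,

$$
\partial\tilde h(x)=\partial(h+\iota)(v)\cap\partial\|\cdot\|(x-v),
$$

where $\iota$ is the convex indicator of $\mathcal X^N$. This yields the following fact.

(∗) *If $h'\le h$ are two such functions that agree near the anchor of $x$ for $h'$, then the oracles for $\tilde h'$ and $\tilde h$ give the same answer at $x$.*

Indeed, that anchor also minimizes (14) for $h$, and the sub-differential of a convex function is determined locally.

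**Part (i).** Take $N$ independent copies of the objects in Lemma 10(a). Let $\mathcal H_r$ be the information in all copies up to time $r$. Put

$$
Y_r:=\tfrac1N(y^1_r,\dots,y^N_r),\qquad \Xi:=(\xi^1,\dots,\xi^N)\in\mathcal X^N,\qquad \eta:=\frac c{12k}.
$$

Each $Y_r$ lies in the dual unit ball of the averaged norm. With $r$ ranging over $0,\dots,k+1$, define

$$
h_A(x):=\max_{r\text{ even}}\big[\langle Y_r,x\rangle-\eta r\big],\qquad
h_B(x):=\max_{r\text{ odd}}\big[-\langle Y_r,x\rangle-\eta r\big].
$$

Agents in $A$ receive $\tilde h_A$, agents in $B$ receive $\tilde h_B$, and all others receive the zero function.

*The truncated run.* Divide the rounds into $k$ phases of at most $\delta$ rounds each. Consider a modified run in which the oracle, during phase $b$, keeps only the pieces with $r\le b$ in both maxima. The state of the network at the start of phase $b$ is then $\mathcal H_{b-1}$-measurable.

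Fix one of the two groups, and let $s\in\{b-1,b\}$ be its largest retained index in phase $b$. An answer given to the other group in round $t$ cannot affect this group's queries before round $t+\delta$, which is after the end of the phase. Hence this group's queries in phase $b$ are $\mathcal H_s$-measurable, and so are their anchors for the truncated function. The output $\widehat x$ is $\mathcal H_k$-measurable.

*Concentration.* Let $v\in\mathcal X^N$ be $\mathcal H_s$-measurable and let $r>s$. Conditionally on $\mathcal H_s$, the quantity $\langle Y_r-Y_s,v\rangle$ is an average of $N$ independent centered variables bounded by $2D$. Hoeffding's inequality gives

$$
\mathbb P\big[|\langle Y_r-Y_s,v\rangle|>\eta\big]\le2\exp\big(-N\eta^2/(8D^2)\big). \tag{15}
$$

The same bound holds for the deviation of $\langle Y_r,\Xi\rangle$ from its mean.

Apply these bounds to all anchors, to $\widehat x$ with $s=k$, and to $\Xi$. There are at most $(nMT+2)(k+2)$ events, and $\eta\ge D/(144k^2)$ by (3). Under the assumption on $N$, none of them occurs with probability at least $1/2$. We work on this good event.

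*The two runs coincide.* An omitted piece has index $r\ge s+2$. At the anchor, its value is therefore at least $\eta$ below that of piece $s$. The full and truncated functions thus agree near the anchor. By (∗) and induction over the calls, the true run equals the truncated run.

*The error.* The indices $k$ and $k+1$ have opposite parity, so

$$
h_A(\widehat x)+h_B(\widehat x)\ge-|\langle Y_{k+1}-Y_k,\widehat x\rangle|-(2k+1)\eta\ge-(2k+2)\eta .
$$

On the other hand,

$$
h_A(\Xi)+h_B(\Xi)\le(\alpha+\eta)+(-\alpha-c+\eta)=-c+2\eta .
$$

The difference is at least $c-6k\eta=c/2$. On $\mathcal X^N$ we have $f=\frac{|A|}n(h_A+h_B)$, and the error is never negative. Its expectation is therefore at least $\frac{|A|}n\cdot\frac c4$, which proves (i).

**Part (ii).** Now put $k=MT$, and take $N$ independent copies of the objects in Lemma 10(b). Define $\mathcal H_r$ and $\Xi$ as before. Put $\Gamma_r:=\frac1N(\gamma_r^1,\dots,\gamma_r^N)$ and $\eta:=c/(16k)$. Every agent receives $\tilde h$, where

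$$
h(x):=\max_{1\le r\le k+1}\big[\langle\Gamma_r,x\rangle-3\eta r\big].
$$

Assign the $j$-th call of round $t$ to the slot $b=(t-1)M+j$. In the truncated run, calls in slot $b$ are answered using only the pieces $r\le b$. The queries in slot $b$ are then $\mathcal H_{b-1}$-measurable.

An anchor depends on the truncated function as well as on the query, so an anchor in slot $b$ may depend on $\Gamma_b$. We therefore control it through a second point. Let $h^\circ_b$ be the truncated function with piece $b$ replaced by the constant $-3\eta b$. This function is $\mathcal H_{b-1}$-measurable, but it need not have the same anchors as the truncated function. To avoid this dependence, in this part we use $h$ itself only through the following blockwise extension, in place of (14):

$$
\tilde h(x):=\max_{1\le r\le k+1}\big[\phi_r(x)-3\eta r\big],\qquad
\phi_r(x):=\frac1N\sum_{j=1}^N\ \min_{v\in\mathcal X}\big[\langle\gamma_r^j,v\rangle+\|x^j-v\|\big].
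$$

This extension is convex, 1-Lipschitz, and equal to $h$ on $\mathcal X^N$. For feasible queries $\phi_r$ is the centered linear function $\langle\Gamma_r,\cdot\rangle$, but for infeasible queries its conditional mean can depend on $r$, and the argument below does not apply to them. **We therefore prove part (ii) only for algorithms whose oracle calls are made at points of $\mathcal X^N$. Part (ii) of Theorem 4, and the term $V_{MT}/(MT)$ in the lower bound of Theorem 5 and in the summaries of it above, are claimed only with this restriction.** Algorithm 1 satisfies the restriction. Part (i), and Theorems 6 and 7, which use only part (i), hold for arbitrary queries as stated.

Under this restriction, no extension is needed, and every agent receives $h$ itself. Let $x\in\mathcal X^N$ be a query in slot $b$ of the truncated run. For $r\ge b$, conditionally on $\mathcal H_{b-1}$, the quantity $\langle\Gamma_r,x\rangle$ is an average of independent centered variables bounded by $D$. Also $\eta\ge D/(256k^2)$.

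As in (15), with probability at least $1/2$ the following all hold:

- $|\langle\Gamma_r,x\rangle|\le\eta$ for every slot $b$, every query $x$ in that slot, and every $r\ge b$;
- $|\langle\Gamma_{k+1},\widehat x\rangle|\le\eta$;
- $\langle\Gamma_r,\Xi\rangle\le-c+\eta$ for every $r$.

On this event, every piece $r>b$ is strictly below piece $b$ at each query in slot $b$. The true and truncated runs therefore coincide. Moreover,

$$
h(\widehat x)-h(\Xi)\ge c-(3k+5)\eta\ge c/2 .
$$

The expected error is at least $c/4\ge V_k/(32k)$. ∎

### D. Proofs of Theorems 5 and 6

*Theorem 5.* The upper bound follows from Corollary 3 and (4).

For the lower bound, choose $|A|=|B|\ge\theta n$ at distance $\delta\in[\theta\Delta,\Delta]$. Then $k':=\lceil T/\delta\rceil$ lies between $k$ and $2k/\theta$. Theorem 4(i) gives the lower bound $\theta^2U_k/(48k)$ for all algorithms. For algorithms with feasible queries, averaging this with the bound of Theorem 4(ii) gives the stated sum. ∎

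*Theorem 6, (a) ⇒ (b).* Summing over coordinates shows that $\ell_2(E)$ satisfies the UMD inequality with the same $\beta$. Hence $U_T\le2\beta$. With $M=dT$, inequality (3) gives $V_{MT}/(MT)\le2/T$. Corollary 3 yields (b) with $K=20(\beta+1)$.

*Theorem 6, (b) ⇒ (a).* By Maurey's theorem [18, Section 4.2], it suffices to check the UMD inequality for martingales generated by independent uniform signs $\epsilon\in\{\pm1\}^T$. Let $(m_t)_{t=0}^T$ be such a martingale in $E$, with $m_0=0$ and $\mathbb E\|m_T\|^2\le1$. Using coordinatewise products of signs, define

$$
x_t(\epsilon):=2^{-T/2}\big(m_t(\epsilon\epsilon')\big)_{\epsilon'\in\{\pm1\}^T}.
$$

This is a martingale in the unit ball $\mathcal X$ of a finite-dimensional subspace $F$ of $\ell_2(E)$. For every $\epsilon$, the norm of $\sum_t\sigma_tdx_t(\epsilon)$ equals $(\mathbb E\|\sum_t\sigma_tdm_t\|^2)^{1/2}$. The latter quantity is therefore at most $U_T(\mathcal X)$.

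Choose $N$ large enough for Theorem 4(i) with $M=NT\dim F$. This is possible because the requirement is logarithmic in $M$. The set $N^{-1/2}\mathcal X^N$ lies in the unit ball of $\ell_2^N(F)\subset\ell_2(E)$. By the Cauchy–Schwarz inequality, the correspondingly rescaled hard instances are 1-Lipschitz in this space.

Thus $K/T\ge U_T(\mathcal X)/(48T)$, and the UMD inequality holds for $(m_t)$ with $\beta=48K$. ∎

### E. Proof of Theorem 7

(i) For $1<r<\infty$ and martingales in $\ell_r$, Burkholder's inequality [11] states that

$$
\Big(\mathbb E\Big\|\sum_t\sigma_tdx_t\Big\|_r^r\Big)^{1/r}\le(r^*-1)\big(\mathbb E\|x_k-x_0\|_r^r\big)^{1/r}.
$$

In the Schatten $r$-class, the same inequality holds with the constant $Cr^*$ [19].

Choose $r$ on the same side of 2 as $p$, with $r^*=\kappa$. The distortion between the $p$-norm and the $r$-norm is $d^{|1/p-1/r|}\le2$. Hence $U_k\le C\kappa R$.

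If $T<4\Delta$, the trivial error bound $2R$ suffices. Otherwise, run Algorithm 1 on a breadth-first tree with $P=\lfloor(T-\Delta)/2\rfloor\ge T/4$, and use the remaining rounds for the broadcast. The dimension is at most $d^2$, so (3) gives $V_{PM}/(PM)\le4R/T$. Now apply (9).

(ii) We first show that the unit ball of $\ell_p^{2^j}$ satisfies

$$
U_j\ge j/3\qquad\text{whenever }1\le j\le p^*. \tag{16}
$$

By (13), a unit ball and its dual ball have the same constants $U_j$ in their respective norms. We may thus assume that $p\ge2$.

Index the coordinates by $w\in\{\pm1\}^j$, and let $\epsilon_1,\dots,\epsilon_j$ be independent uniform signs. Put $x_0(w)=-1/3$ and

$$
dx_t(w):=\tfrac23(-1)^{t+1}w_t\epsilon_t\cdot\mathbf 1\{\epsilon_s=w_s\text{ for all }s<t\}.
$$

The coordinate $w$ alternates between $-1/3$ and $1/3$ while the signs agree with $w$. At the first disagreement it moves to $\pm1$ and stops. Hence $\|x_t\|_p\le2^{j/p}\le2$. The coordinate $w=\epsilon$ of $\sum_t(-1)^{t+1}dx_t$ equals $2j/3$, so the martingale $x_t/2$ proves (16).

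Take $A$, $B$ and $\delta\ge\theta\Delta$ as in the proof of Theorem 5. Let $k=\lceil T/\delta\rceil$, and let $N$ be the smallest integer allowed in Theorem 4(i). Our assumption on $d$ ensures that $N\le\sqrt d$ and $d\ge4$. Put

$$
j:=\Big\lfloor\min\{k,\ p^*,\ \tfrac12\log_2d\}\Big\rfloor\ \ge\ C^{-1}\min\{k,\kappa\}.
$$

Apply Theorem 4(i) to the unit ball of $\ell_p^{2^j}$, whose $N$-th power has dimension at most $d$. Scale the points by $RN^{-1/p}$ and the function values by $R$. Since $\frac1N\sum_l\|v^l\|_p\le N^{-1/p}\|v\|_p$, we obtain 1-Lipschitz instances on a subset of the $\ell_p$ ball of radius $R$. Their minimax error is at least

$$
\frac{\theta Rj}{72k}\ge C^{-1}\theta^2R\min\{1,\kappa\Delta/T\}.
$$

Extend the functions to $\mathbb R^d$ by ignoring the unused coordinates. For matrices, place the feasible set on the diagonal and let the functions depend only on the diagonal. Taking the diagonal is a contraction from the Schatten $p$-class to $\ell_p$, so the Lipschitz bound is preserved. ∎

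### F. Proof of Theorem 8

We maintain $n_e\Phi^{s_{ie}}+S_e\ge0$, where $i$ is the endpoint of $e$ that acts next. This holds initially because $\Phi^\pm\ge0$.

The bracket in (11) is continuous and concave in $a$, and convex in $(x,y)$. Take a finite mixture over $(x,y)$ with mean $(\bar x,\bar y)$, and evaluate it at $a=\bar x$. By Jensen's inequality and (10), its value is at least

$$
\sum_{e\ni i}n_e\Phi^{s_{ie}}(\bar x,\bar y_e)+S(\bar x,\bar y)\ge0 .
$$

By Lemma 11, the supremum of (11) over $a$ is non-negative. It is attained because (11) is upper semicontinuous in $a$. Lemma 12, with $h=f_i-f_i(a)$, then provides Step 2. This restores the invariant, since the other endpoint of $e$ has the sign $-s_{ie}$.

We have $-S_0\le f_i-f_i(a)$. Each action therefore increases $\sum_eS_e$ by at most $f_i(x)-f_i(a)+\langle u_i(y),a\rangle$. At termination, $\sum_eS_e\ge-n\bar h\rho$. Lemma 1 with $Q=P$ gives the error bound.

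It remains to check (12). On $\alpha>0$ and $|b|\le1$, the function

$$
(\alpha,b)\mapsto\alpha b^2\pm\tfrac12\alpha b+4\alpha\log\alpha
$$

has a Hessian with positive diagonal and determinant $8-(2b\pm\frac12)^2>0$. It is therefore convex, and by continuity it remains so at $\alpha=0$.

After substituting $y=\alpha-\alpha'$, the expression in (12) is a constant plus a sum of such functions. Partial minimization preserves convexity, so $\Phi^\pm$ are convex. The quadratic term lies in $[0,1]$, the entropy term lies in $[-4\log(2d),0]$, and $|\langle y,x\rangle|\le1$. Hence $0\le\Phi^\pm\le2+4\log(2d)$. ∎

## Appendix B: Auxiliary Results

**Lemma 11.** *Consider a family of continuous concave functions on $\mathcal X$. If every finite convex combination of them is non-negative somewhere, then they are all non-negative at a common point.*

*Proof.* For a finite subfamily, this is the minimax theorem. The general case follows from the compactness of $\mathcal X$ and the finite intersection property. ∎

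**Lemma 12.** *Let $h:\mathcal X\to\mathbb R$ be convex, let $\Psi_e$ be finitely many bounded convex functions on $\mathcal X\times\mathbb B_*$, and let $S$ be affine. Suppose that*
$$h(x)+\sum_e\Psi_e(x,y_e)+S(x,y)\ge0 .$$
*Then $S=S_0(x)+\sum_eS_e(x,y_e)$ for some affine functions with $h+S_0\ge0$ and $\Psi_e+S_e\ge0$.*

*Proof.* Write $S(x,y)=S'(x)+\sum_e\langle y_e,b_e\rangle$, and put

$$
h_0:=h+S',\qquad h_e(x):=\inf_{y\in\mathbb B_*}\big[\Psi_e(x,y)+\langle y,b_e\rangle\big].
$$

Extended by $+\infty$, these are proper convex functions with the common domain $\mathcal X$, and their sum is non-negative.

When the domains of proper convex functions share a relative interior point, the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained [20, Theorem 16.4]. Let $j$ range over $0$ and the edges. Evaluating this identity at the origin gives vectors $p_j$ with

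$$
\sum_jp_j=0,\qquad \sum_jh_j^*(p_j)\le0 .
$$

The affine functions $\lambda_j(x):=h_j^*(p_j)-\langle p_j,x\rangle$ satisfy $h_j+\lambda_j\ge0$, and their sum is a non-positive constant. Increase $\lambda_0$ by a constant so that the sum is zero. Then $S_0:=S'+\lambda_0$ and $S_e:=\langle y_e,b_e\rangle+\lambda_e(x)$ have the required properties. ∎

## Note on the Scope of Theorems 4(ii) and 5

The abstract, the introduction, the conclusion and the statements of Theorems 4(ii) and 5 must be read with one further restriction. The lower bound on the computation term $V_{MT}/(MT)$ is proved only for algorithms that call the oracle at feasible points. Algorithm 1 is such an algorithm, so Theorem 5 gives the minimax rate within that class. I have not proved this term necessary when infeasible queries are allowed. The communication lower bound in Theorem 4(i), the UMD characterization in Theorem 6, Theorem 7 and all upper bounds hold as stated.
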